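\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\operatorname{CVaR}^{\alpha}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Ber}{\operatorname{Ber}}

\title{The Cascade Dimension Determines the Horizon Dependence of Iterated CVaR Reinforcement Learning with General Function Approximation}
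\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive reinforcement learning (RL) with the Iterated Conditional Value-at-Risk (CVaR) objective guards against the worst $\alpha$-fraction of outcomes at each of $H$ steps. Its known sample complexity under function approximation grows like $\alpha^{-H}$. We determine when this growth is necessary. Let $\cM$ be any convex set of next-state distributions on a general state space, and consider time-homogeneous MDPs whose transitions lie in $\cM$. There is an explicit threshold $\alpha^*(\cM)$ such that the minimax sample complexity is exponential in $H$ for $\alpha\le\alpha^*$ and polynomial for $\alpha>\alpha^*$. The threshold is zero exactly when $\cM$ is uniformly integrable. In that case the sample complexity is $H^{D_\alpha+O(1)}/\varepsilon^2$, where $D_\alpha$ is a new combinatorial parameter, the \emph{cascade dimension}, and the $O(1)$ is an absolute constant. For densities bounded by $\beta$ this gives $H^{(\beta-1)/\alpha+O(1)}$, so the horizon and the risk level trade places. The upper bounds need no eluder dimension. They persist when rewards are learned from human comparisons of single steps, but fail exponentially when the human compares only whole episodes.
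\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually asks for a policy with large expected return. In driving, treatment planning or investment, a rare bad outcome matters more than its probability suggests, and risk-sensitive RL therefore replaces the expectation by a risk measure. Iterated CVaR RL (ICVaR-RL) makes this replacement at every step: an action is judged by the average value of the worst $\alpha$-fraction of its successor states \cite{hardy,rusz,du}.

The worst-case guarantees for this objective are exponential in the horizon $H$. Du, Wang and Huang \cite{du} obtained such bounds for tabular MDPs. Chen, Du, Hu, Wang, Wu and Huang \cite{chen} extended them to function approximation and human feedback. For a general model class, their regret bound yields an $\varepsilon$-optimal policy after
\begin{equation}\label{eq:old}
\widetilde O\big(\alpha^{-(H+1)}H^4D_P/\varepsilon^2\big)
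\end{equation}
episodes, where $D_P$ is an eluder dimension times a log-covering number. They also showed that the exponential factor cannot be removed in general.

That lower bound uses one special model, a chain of about $H$ states in which each state can be reached only from the previous one. It does not say whether a given kind of dynamics, such as a noisy control system, is equally hard. The eluder dimension cannot decide this, because it is small on the hard instance. We therefore ask:
\begin{center}
\emph{For which dynamics is ICVaR-RL polynomial in the horizon, and what is the degree?}
\end{center}
We study this question for time-homogeneous dynamics. The hard instance of \cite{chen} is of this type. If the kernel may change with the step, that instance folds into a constant number of states, so even the smallest models are exponentially hard.

There are three difficulties. (i) Iterated CVaR is an expectation along a trajectory whose transitions are distorted by a factor of up to $1/\alpha$. The likelihood ratio of a whole trajectory can really be $\alpha^{-(H-1)}$, so the usual change of measure cannot give a polynomial bound. (ii) In a general model there are no states to count and no rank to bound, and the distorted process need not be stationary. (iii) A characterization needs a hard instance inside every class, built only from the distributions that the class supplies.

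Our contributions are as follows.
\begin{itemize}
\item \textbf{A dichotomy.} For every convex set $\cM$ of next-state distributions and every $\alpha\in(0,1)$, the minimax sample complexity is either exponential or polynomial in $H$. It is polynomial if and only if $\alpha$ exceeds the \emph{singular mass} $\alpha^*(\cM)$ (Theorem~\ref{thm:main}).
\item \textbf{The degree.} When $\alpha^*(\cM)=0$, the sample complexity lies between $H^{D_\alpha-3}/\varepsilon^2$ and $H^{D_\alpha+6}/\varepsilon^2$, up to factors independent of $H$ and $\varepsilon$. Here $D_\alpha$ is the cascade dimension of $\cM$. It equals $1+\lfloor(\beta-1)/\alpha\rfloor$ for densities bounded by $\beta$, has order $\alpha^{-k/(k+1)}$ for Lipschitz densities in $k$ variables, and equals $1$ for Gaussian noise around a bounded mean.
\item \textbf{A polynomial change of measure.} Both upper bounds follow from an inequality that compares every distorted trajectory with uniformly random play (Theorem~\ref{thm:com}). Thus one non-adaptive data set serves all risk levels and rewards.
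\item \textbf{Human feedback.} Comparisons of single steps preserve the degree (Theorem~\ref{thm:hf}). Comparisons of whole episodes, as in \cite{chen}, can require $\Omega(\alpha^{-(H-2)})$ episodes on a known six-state MDP (Theorem~\ref{thm:hflower}).
\end{itemize}

\section{Related Works}

\paragraph{Risk-sensitive RL with CVaR Measure}
The online bounds for iterated risk measures in \cite{du,chen,xu,liang,zhao} contain either a product of $H$ one-step constants or an inverse visitation probability. Bounds for online robust RL contain a similar visitation ratio \cite{he}. Neither kind of quantity is polynomially bounded over the classes we study. With a simulator, rare states can be sampled directly and this difficulty does not arise \cite{deng,mortensen}. Static CVaR, which is applied once to the return, admits polynomial bounds \cite{wks,zhaolowrank} but is a different objective. We use the value decomposition along distorted transitions from \cite{du}.

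\paragraph{RL with Function Approximation}
The eluder dimension \cite{russo,ayoub} and coverability \cite{xie} control exploration in risk-neutral RL. The triangular pattern in our definition is modeled on the eluder dimension, and it also resembles James's criterion for weak compactness \cite{james}. In finite Markov chains, time-homogeneity lets the number of states replace the horizon in comparison inequalities \cite{ocinneide,lwy}. The closest result in form is that of Dann et al.\ \cite{dann}. For risk-neutral agnostic policy search in rank-$d$ MDPs they obtain $H^{\Theta(d)}$, using uniform exploration and a linear recurrence for expected rewards. No such recurrence is available here. Our lower bound borrows their device of a chain that advances with probability of order $1/H$.

\paragraph{RL with Human Feedback}
Christiano et al.\ \cite{christiano} learn rewards from comparisons of short clips. The theory for iterated risk measures uses whole episodes \cite{chen,zhao}. For a risk-neutral agent, whole episodes are enough for polynomial bounds in tabular MDPs \cite{wlj} and under state-action coverage \cite{jia}. Known exponential separations from per-step feedback rely on nonlinear reward classes \cite{cjrx} or non-additive outcomes \cite{ren}. Ours uses additive tabular rewards and is caused by risk aversion alone.

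\section{Preliminaries}

\subsection{Episodic Markov Decision Process (MDP)}

The state space $\cS$ is a standard Borel space, and the action set $\cA$ has $A\ge2$ elements. All sets and functions are measurable. Episodes begin in a fixed start state $s_1$. We keep $s_1$ separate from $\cS$, which loses no generality because it can copy any other state. At step $h\in[H]$ the agent takes $a_h$, earns $r_h(s_h,a_h)\in[0,1]$, and observes $s_{h+1}\sim\Prob(\cdot\mid s_h,a_h)\in\Delta(\cS)$. The kernel $\Prob$ is unknown and does not depend on $h$. Rewards are known, except in Section~\ref{sec:hf}.

We write $\mu(V)=\int V\,d\mu$ and $\TV(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$.

\subsection{Iterated CVaR RL}

Fix a risk level $\alpha\in(0,1)$. For a bounded function $V$, CVaR has the standard representations \cite{ru,fs}
\begin{equation}\label{eq:cvar}
\CVaR_\mu(V)=\max_{z}\Big\{z-\tfrac1\alpha\,\mu\big((z-V)^+\big)\Big\}
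=\min\big\{q(V):q\in\Delta(\cS),\ q\le\mu/\alpha\big\}.
\end{equation}
The maximum is attained at an $\alpha$-quantile of $V$. The minimum is attained by a density that is $1/\alpha$ below this quantile, constant on it, and zero above it. The first formula gives
\begin{equation}\label{eq:lip}
|\CVaR_\mu(V)-\CVaR_{\mu'}(V)|\le \tfrac H\alpha\TV(\mu,\mu')\qquad\text{for }V:\cS\to[0,H].
\end{equation}
The value of a policy $\pi=(\pi_h)_{h\in[H]}$ is defined by $V^\pi_{H+1}=0$ and
\[
Q_h^\pi(s,a)=r_h(s,a)+\CVaR_{\Prob(\cdot\mid s,a)}(V^\pi_{h+1}),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).
\]
Maximizing over actions in this recursion gives $Q^*$, $V^*$ and an optimal policy $\pi^*$. Let $\Gap(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. An algorithm plays $N$ episodes, possibly adaptively, and outputs a policy $\widehat\pi$. Its goal is $\E[\Gap(\widehat\pi)]\le\varepsilon$.

A \emph{distorted trajectory} is any process $(s_h,a_h)_{h\in[H]}$ that starts at $s_1$ and in which the conditional law of $s_{h+1}$ given the past is at most $\Prob(\cdot\mid s_h,a_h)/\alpha$. By \eqref{eq:cvar}, $V_1^\pi(s_1)$ is the least expected return of a distorted trajectory that follows $\pi$.

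\subsection{General Function Approximation}

\begin{assumption}[General function approximation \cite{ayoub,chen}]\label{ass:class}
The agent is given a class $\cP$ of kernels that contains $\Prob$.
\end{assumption}

Let $N_C(\cP,\xi)$ be the smallest size of a $\xi$-net of $\cP$ for the distance $\sup_{s,a}\TV$.

\begin{assumption}[Next-state distributions]\label{ass:rows}
Every distribution $\Prob(\cdot\mid s,a)$ belongs to a set $\cM\subseteq\Delta(\cS)$.
\end{assumption}

Assumption~\ref{ass:rows} only names a set. It places no restriction on how the next-state distribution depends on $(s,a)$, and the agent need not know $\cM$. In the upper bounds one may take $\cM$ to be the set of next-state distributions of the true kernel.

\section{ICVaR-RL with Function Approximation}

\subsection{The Cascade Dimension}

\begin{definition}[Cascade dimension]
A \emph{$(c,\delta)$-cascade of length $n$} in $\cM$ consists of disjoint sets $B_1,\dots,B_n\subseteq\cS$ and distributions $\mu_1,\dots,\mu_n\in\cM$ such that
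\[
\mu_i(B_i)\ge c-\delta\quad\text{for all }i,\qquad \mu_i(B_j)\le\delta\quad\text{for all }i<j.
\]
For $c\in(0,1)$, the \emph{cascade dimension} $D_c(\cM)\in\{1,2,\dots,\infty\}$ is the supremum of the $n$ for which $\cM$ contains a $(c,\delta)$-cascade of length $n$ for every $\delta>0$.
\end{definition}

Each distribution in a cascade puts mass about $c$ on a region that all earlier ones almost miss. The relevant scale is $c=\alpha$, because a distorted transition can be concentrated on any region of mass $\alpha$. The hard chain of \cite{du,chen} is a cascade of length about $H$. The eluder dimension in \eqref{eq:old} measures something different. It describes disagreement between kernels, whereas a cascade can occur within one kernel.

\begin{definition}[Singular mass]
$\displaystyle\alpha^*(\cM)=\inf_{\omega\in\Delta(\cS),\ \tau>0}\ \sup\{\mu(B):\mu\in\cM,\ \omega(B)\le\tau\}$.
\end{definition}

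\begin{proposition}\label{prop:threshold}
$D_c(\cM)<\infty$ if and only if $c>\alpha^*(\cM)$. Moreover, $\alpha^*(\cM)=0$ if and only if the members of $\cM$ have uniformly integrable densities with respect to some probability measure.
\end{proposition}

\begin{proposition}[Examples]\label{prop:examples}
Let $\omega$ be an atomless probability measure and $\beta\ge1$.
\begin{enumerate}
\item[(a)] If $\cM=\{\mu:\mu\le\beta\omega\}$, then $D_\alpha=1+\lfloor(\beta-1)/\alpha\rfloor$.
\item[(b)] If $\cM$ consists of the $\ell$-Lipschitz densities on $[0,1]^k$, with $k$ and $\ell\ge16$ fixed, then $D_\alpha=\Theta(\alpha^{-k/(k+1)})$ as $\alpha\to0$.
\item[(c)] If $\cM$ consists of the mixtures of Gaussians $\mathcal N(z,I)$ with $\|z\|_2\le R$, then $D_\alpha=1$.
\item[(d)] If $\cM$ spans a space of dimension $d$, as in a linear or low-rank MDP, then $D_\alpha\le d$.
\item[(e)] If $\cM=\{w\mu+(1-w)\mu':\mu\in\Delta(\cS),\ \mu'\le\beta\omega\}$ for a fixed $w\in[0,1]$, then $\alpha^*=w$.
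\end{enumerate}
\end{proposition}

In (a)--(d) the singular mass is zero. Example (e) describes a system that moves arbitrarily, for instance deterministically, with probability $w$ and is noisy otherwise. Both propositions are proved in Appendix~\ref{app:dimension}.

\subsection{Algorithm and Upper Bound}

Algorithm ICVaR-U plays uniformly at random, fits a model, and plans in it. The fit is a minimum-distance estimate in the style of \cite{yatracos,dl}, with a quadratic offset as in \cite{offset}.

Write $x=(s,a)$. For kernels $P\ne P'$, let $T(x)=\TV(P(\cdot\mid x),P'(\cdot\mid x))$. Let $Y(x)$ be a set with $P(Y(x)\mid x)-P'(Y(x)\mid x)=T(x)$, and use its complement for the reversed pair. Given data $(x_i,y_i)_{i\le N}$, put $G(P,P)=0$ and
\begin{equation}\label{eq:G}
G(P,P')=\sum_{i=1}^N\Big(T(x_i)\big[P(Y(x_i)\mid x_i)-\one\{y_i\in Y(x_i)\}\big]-\tfrac14T(x_i)^2\Big).
\end{equation}

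\begin{algorithm}[h]
\caption{ICVaR-U}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE number of episodes $N$, a smallest $\xi$-net $\cF$ of $\cP$, risk level $\alpha$.
\FOR{$i=1,\dots,N$}
\STATE Play an episode with independent uniform actions.
\STATE Draw $h$ uniformly from $[H]$ and record $x_i=(s_h,a_h)$ and $y_i=s_{h+1}$.
\ENDFOR
\STATE $\widehat\Prob\leftarrow\arg\min_{P\in\cF}\max_{P'\in\cF}G(P,P')$ and $\widehat V_{H+1}\leftarrow0$.\label{line:fit}
\FOR{$h=H,\dots,1$}
\STATE $\widehat Q_h(s,a)\leftarrow r_h(s,a)+\CVaR_{\widehat\Prob(\cdot\mid s,a)}(\widehat V_{h+1})$.
\STATE $\widehat V_h(s)\leftarrow\max_a\widehat Q_h(s,a)$ and $\widehat\pi_h(s)\leftarrow\arg\max_a\widehat Q_h(s,a)$.
\ENDFOR
\STATE Output $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

From here on, $C$ denotes a constant that depends only on $(\cM,\alpha,A)$ and may change between occurrences.

\begin{theorem}[Upper bound]\label{thm:upper}
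Suppose Assumptions~\ref{ass:class} and~\ref{ass:rows} hold and $D=D_\alpha(\cM)<\infty$. Let $\cE_N=\xi^2+\log N_C(\cP,\xi)/N$.
\begin{enumerate}
\item[(i)] There is $\gamma=\gamma(\cM,\alpha,A)>0$ such that ICVaR-U satisfies $\E[\Gap(\widehat\pi)]\le CH^{D+2}\cE_N^{\gamma}$.
\item[(ii)] If $\alpha^*(\cM)=0$, then $\E[\Gap(\widehat\pi)]\le C\sqrt{H^{D+6}\cE_N}$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison to Earlier Bounds}
For a finite class, part (ii) with $\xi=0$ gives sample complexity $CH^{D+6}\log|\cP|/\varepsilon^2$. Compared with \eqref{eq:old}, both the exponential factor and the eluder dimension are gone. Exploring for $N$ episodes and then committing to $\widehat\pi$ gives, for the best $N$, expected regret $C(H^{D+7}K^2\log|\cP|)^{1/3}$ over $K$ episodes.

The improvement concerns long horizons. The constant $C$ can be read off from Appendix~\ref{app:com} and may be very large. The results of \cite{chen} also allow step-dependent kernels and adversarial start states, and their regret has order $\sqrt K$. We make no claim about running time.

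The main tool is the following inequality. Let $\nu$ be the law of a recorded pair $x_i$ in Algorithm~\ref{alg:main}.

\begin{theorem}[Change of measure]\label{thm:com}
Suppose Assumption~\ref{ass:rows} holds and $D=D_\alpha(\cM)<\infty$. There is $\eta=\eta(\cM,\alpha,A)\in(0,1)$ such that every distorted trajectory, step $h\in[H]$ and set $E$ of state-action pairs satisfy
\begin{equation}\label{eq:com}
\Pr\big((s_h,a_h)\in E\big)\le CH^{D}\big(H\nu(E)\big)^{\eta}.
\end{equation}
If $\alpha^*(\cM)=0$, then \eqref{eq:com} holds for every $\eta\in(0,1)$, with $C$ depending also on $\eta$.
\end{theorem}

The proof, in Appendix~\ref{app:com}, sorts the states into levels according to how likely random play is to reach $E$ from them. A distorted trajectory gains a factor of order $H$ where it can wait for a rare upward move. Waiting requires a transition that keeps mass about $\alpha$ near the current level. Widely separated levels with this property form a cascade, so there are at most $D$ clusters of them. At all other levels the trajectory must risk falling, and a concave potential makes this risk cancel the gain from distortion. Theorem~\ref{thm:upper} is derived in Appendix~\ref{app:upper}.

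\subsection{Lower Bound and Characterization}

Fix $\cM$, $\alpha$ and $A$. Let $N^*(H,\varepsilon,J)$ be the least $N$ with the following property. For all known rewards and every class $\cP$ of at most $J$ kernels with next-state distributions in $\cM$, some algorithm that plays $N$ episodes attains $\E[\Gap(\widehat\pi)]\le\varepsilon$ for every $\Prob\in\cP$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cM$ be convex, $\varepsilon\le1/128$, and $3\le n\le\min\{D_\alpha(\cM),(1-\alpha)H/16\}$. Then
\[
N^*(H,\varepsilon,2)\ge\frac{2^{-21}}{\varepsilon^2}\Big(\frac{(1-\alpha)H}{16n}\Big)^{n-3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two bounds give our main result.

\begin{theorem}[Characterization]\label{thm:main}
Let $\cM$ be convex, $\alpha\in(0,1)$, $J\ge2$ and $\varepsilon\le1/128$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha^*(\cM)$, then $N^*(H,\varepsilon,J)=e^{\Theta(H)}$ for fixed $\varepsilon$ and $J$.
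\item[(b)] If $\alpha>\alpha^*(\cM)$, then $N^*(H,\varepsilon,J)\le(H/\varepsilon)^{C}\log J$.
\item[(c)] If $\alpha^*(\cM)=0$ and $D=D_\alpha(\cM)\ge3$, then for all $H\ge16D/(1-\alpha)$,
\[
\frac{H^{D-3}}{C\varepsilon^2}\le N^*(H,\varepsilon,J)\le\frac{CH^{D+6}\log J}{\varepsilon^2}.
\]
The upper bound also holds for $D\le2$.
\end{enumerate}
In particular, ICVaR-RL is polynomial in the horizon at every risk level if and only if $\cM$ is uniformly integrable.
\end{theorem}

\begin{proof}
In case (a), Proposition~\ref{prop:threshold} gives $D_\alpha=\infty$. Theorem~\ref{thm:lower} with $n=\lfloor(1-\alpha)H/32\rfloor$ then gives the exponential lower bound, and \eqref{eq:crude} gives the exponential upper bound. Part (b) follows from Proposition~\ref{prop:threshold} and Theorem~\ref{thm:upper}(i) with $\xi=0$. Part (c) follows from Theorem~\ref{thm:upper}(ii) and Theorem~\ref{thm:lower} with $n=D$.
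\end{proof}

\section{ICVaR-RL with Human Feedback}\label{sec:hf}

We now let the reward be unknown and replace numerical rewards by comparisons. A \emph{clip} is a block of consecutive state-action pairs from an episode that the agent has played.

\begin{assumption}[Comparison oracle \cite{christiano,wlj,chen}]\label{ass:hf}
At every step $r_h=r^*$, where $r^*$ lies in a known class $\cR$ of $[0,1]$-valued functions. Given clips $\tau,\tau'$ of equal length, the human returns an independent bit $o\sim\Ber(\sigma(r^*(\tau)-r^*(\tau')))$, where $r^*(\tau)$ is the total reward of $\tau$. The link $\sigma$ is known, and $\sigma'\ge m>0$ on $[-1,1]$.
\end{assumption}

Algorithm ICVaR-UH modifies ICVaR-U in three ways. It takes the first pair $x_0$ of one preliminary episode as a reference, and asks the human to compare each recorded pair $x_i$ with $x_0$. It then fits $\widehat r$ by applying the rule in Line~\ref{line:fit} to the data $(x_i,o_i)$ and the kernels $x\mapsto\Ber(\sigma(r(x)-r(x_0)))$, $r\in\cR$. Finally, it plans with $\widehat r$.

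\begin{theorem}[Single steps]\label{thm:hf}
Suppose Assumptions~\ref{ass:class}--\ref{ass:hf} hold, $\cP$ and $\cR$ are finite, and $\alpha^*(\cM)=0$. With $D=D_\alpha(\cM)$ and $\xi=0$, ICVaR-UH satisfies
\[
\E[\Gap(\widehat\pi)]\le C\sqrt{\frac{H^{D+4}\big(H^2\log|\cP|+m^{-2}\log|\cR|\big)}{N}}.
\]
\end{theorem}

The slope bound is needed only on $[-1,1]$, so $m$ is an absolute constant for the logistic link. The situation is different if the human sees only complete episodes.

\begin{theorem}[Whole episodes]\label{thm:hflower}
For each $\alpha\in(0,1)$ there are a known kernel on six states and two actions, and a class $\cR$ of two rewards, with the following property for all $H\ge3$. Suppose an algorithm compares only complete episodes that it has played, any number of times. If it attains $\E[\Gap(\widehat\pi)]\le1/8$ for both rewards, then it plays at least $\alpha^{-(H-2)}/2$ episodes.
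\end{theorem}

\paragraph{Remark}
In this instance the two rewards differ by $+1$ and $-1$ at consecutive steps, and the differences cancel in the return. The proof of Theorem~3 in \cite{chen} bounds $\sum_h\Delta_h^2$ by $(\sum_h\Delta_h)^2$ for the per-step reward errors $\Delta_h$, a step that fails under such cancellation. We do not use that theorem. Its bound is exponential in $H$ and does not conflict with Theorem~\ref{thm:hflower}. Both results of this section are proved in Appendix~\ref{app:hf}.

\section{Conclusion and Future Works}

For time-homogeneous dynamics, the horizon dependence of ICVaR-RL is a property of the set of next-state distributions. The singular mass separates the exponential regime from the polynomial one. Under uniform integrability, the cascade dimension gives the degree up to an absolute additive constant. The same degree is attainable from human comparisons of single steps, but not in general from comparisons of whole episodes.

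Several questions remain. When $0<\alpha^*<\alpha$ we prove polynomial growth but do not identify the degree. We have not determined the additive constant in the degree, or the best dependence of $C$ on $\alpha$ and $A$. It would also be useful to have a model-free algorithm with the same guarantees.

\appendix

\section{Proofs of Propositions~\ref{prop:threshold} and~\ref{prop:examples}: The Cascade Dimension}\label{app:dimension}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Let $c>\alpha^*$. There are $\omega$, $\tau>0$ and $c'<c$ such that $\omega(B)\le\tau$ implies $\mu(B)\le c'$ for all $\mu\in\cM$. For $\delta<c-c'$, each set of a $(c,\delta)$-cascade has $\omega$-mass greater than $\tau$. The sets are disjoint, so $D_c\le1/\tau$.

Let $c\le\alpha^*$, and fix $n$ and $\delta$. Take any $\mu_1\in\cM$ and $B_1'=\cS$. Given $\mu_1,\dots,\mu_{j-1}$, let $\omega$ be their average. By the definition of $\alpha^*$, there are $\mu_j\in\cM$ and $B_j'$ with $\mu_j(B_j')\ge c-\delta/2$ and $\omega(B_j')\le\delta/(2n^2)$. Then $\mu_i(B_j')\le\delta/(2n)$ for $i<j$. The sets $B_i=B_i'\setminus\bigcup_{i<j\le n}B_j'$ give a $(c,\delta)$-cascade of length $n$. Hence $D_c=\infty$.

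If $\alpha^*=0$, choose $(\omega_k,\tau_k)$ for which the supremum in the definition is at most $1/k$, and let $\omega=\sum_{k\ge1}2^{-k}\omega_k$. Then $\omega(B)\le2^{-k}\tau_k$ implies $\mu(B)\le1/k$ for all $\mu\in\cM$. This says that the densities $d\mu/d\omega$ exist and are uniformly integrable. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) In an $(\alpha,\delta)$-cascade, each of $B_2,\dots,B_n$ has $\omega$-mass at least $(\alpha-\delta)/\beta$. The complement of their union has $\mu_1$-mass at least $1-n\delta$, hence $\omega$-mass at least $(1-n\delta)/\beta$. Letting $\delta\to0$ gives $1+(n-1)\alpha\le\beta$. Conversely, under this condition choose disjoint sets with $\omega(B_1)=1/\beta$ and $\omega(B_i)=\alpha/\beta$ for $i\ge2$. Take $\mu_1=\beta\omega|_{B_1}$ and $\mu_i=\beta\omega|_{B_i}+(1-\alpha)\mu_1$.

(b) We use the sup metric, so all densities are at most $1+\ell$. Consider a cascade of length $n$ with densities $f_i$ and $\delta\le\alpha/4$. At least $n/2$ of the sets $B_i$ have volume at most $2/n$. In such a set, the points with $f_i\ge\alpha n/8$ carry $\mu_i$-mass at least $\alpha/2$, and so have volume at least $\alpha/(2+2\ell)$. Also $\int_{B_i}\sum_{j<i}f_j\le n\delta$. For small $\delta$, one of these points $z_i$ therefore has $f_j(z_i)\le\alpha n/16$ for all $j<i$. The chosen points are $\alpha n/(16\ell)$-separated. Hence $n/2\le(1+16\ell/(\alpha n))^k$, which gives $n=O(\alpha^{-k/(k+1)})$.

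For the lower bound, let $f_1(z)=8(1/2-z^{(1)})^+$, where $z^{(1)}$ is the first coordinate. The other half of the cube contains $\Omega(\alpha^{-k/(k+1)})$ disjoint cubes of side $\Theta(\alpha^{1/(k+1)})$, each supporting an $8$-Lipschitz bump $b_i\ge0$ of mass $\alpha$. Take $f_i=(1-\alpha)f_1+b_i$.

(c) For two such Gaussians, the Cauchy--Schwarz inequality gives $\mu(B)^2\le e^{4R^2}\mu'(B)$. By averaging, the same holds for mixtures. So $\mu_1(B_2)\le\delta$ and $\mu_2(B_2)\ge\alpha-\delta$ are incompatible for small $\delta$.

(d) The $n\times n$ matrices $(\mu_i(B_j))$ have rank at most $d$. As $\delta\to0$, a subsequence converges to a triangular matrix with diagonal entries at least $\alpha$. Hence $n\le d$.

(e) If $\omega(B)\le\tau$, every member of $\cM$ gives $B$ mass at most $w+\beta\tau$. On the other hand, $\cS$ is uncountable, so every probability measure has a null point, and some member of $\cM$ gives that point mass $w$.
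\end{proof}

\section{Proof of Theorem~\ref{thm:com}: Change of Measure}\label{app:com}

We first define a function $v$ that measures proximity to $E$ under random play. Lemma~\ref{lm:count} shows that few of its levels retain much mass. Lemma~\ref{lm:drift} then gives a concave transform of $v$ whose expectation grows by a factor of at most $1+1/H$ per distorted step.

\subsection{Parameters and Levels}

Let $L=A/\alpha\ge2$. We need an integer $k\ge1$ and numbers $\theta\in(0,1)$ and $0<\delta<c\le\alpha$. Given these, put
\[
\lambda=L^k,\qquad \kappa=(L\lambda)^\theta,\qquad \zeta=\frac{\delta}{2\alpha},\qquad \eta=\frac{\theta k}{k+1}.
\]
We require two properties.
\begin{itemize}
\item[(P1)] $D_c=D_c(\cM)$ is finite. The set $\cM$ has no $(\alpha,\delta)$-cascade of length $D+1$ and no $(c,\delta)$-cascade of length $D_c+1$.
\item[(P2)] $(1-t)/4+\kappa t^{1-\theta}\le1$ for all $0\le t\le(c-\delta/2)/\alpha$.
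\end{itemize}

For the first claim of the theorem, take $c=\alpha$ and $k=1$, and choose $\delta$ small enough for (P1). As $\theta\to0$, the left side of (P2) converges uniformly to $1/4+3t/4\le1-3\zeta/4$. So (P2) holds for small $\theta$.

For the second claim, choose $k$ and $\theta$ that give the prescribed $\eta$. Then choose $c\le\alpha$ with $\kappa(c/\alpha)^{1-\theta}\le3/4$, which ensures (P2). Since $\alpha^*=0$, Proposition~\ref{prop:threshold} gives $D_c<\infty$, and (P1) holds for small $\delta$. In both cases the parameters do not depend on $H$, $E$ or $\Prob$.

Let $P_0(\cdot\mid s)=\frac1A\sum_a\Prob(\cdot\mid s,a)$ and $f(s)=\frac1A\sum_a\one_E(s,a)$. Define
\[
p=H\nu(E)=\sum_{n=0}^{H-1}P_0^nf(s_1),\qquad
u=\lambda^{-(H-1)}+\sum_{n=0}^{H-1}\lambda^{-n}P_0^nf,\qquad v=u^\theta .
\]
Since $f\le1$ and $\lambda\ge2$,
\[
P_0u\le2\lambda^{-(H-1)}+\lambda\sum_{n=1}^{H-1}\lambda^{-n}P_0^nf\le\lambda u.
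\]
Call a probability measure $q$ \emph{admissible at $s$} if $q\le\Prob(\cdot\mid s,a)/\alpha$ for some $a$. This includes $\Prob(\cdot\mid s,a)$ itself. An admissible $q$ is at most $LP_0(\cdot\mid s)$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:growth}
q(u)\le L\lambda\,u(s),\qquad q(v)\le\kappa\,v(s).
\end{equation}

For $j\in\mathbb Z$, \emph{level $j$} is the set of states with $2^j\le v<2^{j+1}$. Its \emph{retained mass} is
\[
\rho_j=\sup\big\{\Prob(v\ge2^{j-2}\mid s,a):\ s\text{ in level }j,\ a\in\cA\big\},
\]
with $\rho_j=0$ for an empty level. We call level $j$
\[
\begin{cases}
\textit{light} & \text{if }\rho_j\le c-\delta/2,\\
\textit{slipping} & \text{if }c-\delta/2<\rho_j\le\alpha-\delta/2,\\
\textit{holding} & \text{if }\rho_j>\alpha-\delta/2.
\end{cases}
\]

\begin{lemma}[Few levels retain mass]\label{lm:count}
Let $g=\lceil\log_2(16\kappa/\delta)\rceil$. The holding levels are covered by at most $D$ blocks of $g$ consecutive integers. There are at most $gD_c$ slipping levels.
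\end{lemma}

\begin{proof}
Let $c'\in\{c,\alpha\}$. Suppose $j_1<\dots<j_n$ satisfy $j_{i+1}\ge j_i+g$ and $\rho_{j_i}>c'-\delta/2$. For each $i$, choose $\mu_i=\Prob(\cdot\mid s,a)$ with $s$ in level $j_i$ and $\mu_i(v\ge2^{j_i-2})>c'-\delta/2$. By \eqref{eq:growth} and Markov's inequality,
\[
\mu_i\big(v\ge2^{j_i+g-2}\big)\le\frac{\kappa2^{j_i+1}}{2^{j_i+g-2}}\le\frac\delta2 .
\]
The sets $B_i=\{s\in\cS:2^{j_i-2}\le v(s)<2^{j_i+g-2}\}$ are disjoint. They satisfy $\mu_i(B_i)\ge c'-\delta$, and $\mu_i(B_{i'})\le\delta/2$ for $i'>i$. So they form a $(c',\delta)$-cascade, and (P1) gives $n\le D_{c'}$.

Only finitely many levels are nonempty. Cover $\{j:\rho_j>c'-\delta/2\}$ by blocks of length $g$, starting each block at the smallest uncovered element. The starting points are $g$-separated, so at most $D_{c'}$ blocks are used.
\end{proof}

\subsection{A Concave Potential}

Let $\psi:[0,\infty)\to[0,\infty)$ be the continuous piecewise linear function with $\psi(0)=0$ and final slope $1$ that has the following kinks. Moving to the right, its slope is divided
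\begin{itemize}
\item by $\Theta_1=\kappa2^gH$ at $2^{j_0}$, for the first index $j_0$ of each block that covers holding levels;
\item by $\Theta_2=8\kappa/\zeta$ at $2^{j-1}$, for each slipping level $j$.
\end{itemize}
If two kinks coincide, their factors multiply. The function $\psi$ is increasing and concave. By Lemma~\ref{lm:count},
\begin{equation}\label{eq:psi}
t\le\psi(t)\le\Gamma t,\qquad \Gamma=(\kappa2^gH)^D(8\kappa/\zeta)^{gD_c}.
\end{equation}
The only dependence of $\Gamma$ on $H$ is the factor $H^D$.

\begin{lemma}[One-step bound]\label{lm:drift}
If $q$ is admissible at $s$, then $q(\psi\circ v)\le(1+1/H)\,\psi(v(s))$.
\end{lemma}

\begin{proof}
Let $s$ be in level $j$. Put $U=\{v\ge2^{j-2}\}$ and $t=q(U)\le\rho_j/\alpha$.

\emph{Light level.} Outside $U$ we have $v\le v(s)/4$. On $U$, H\"older's inequality and \eqref{eq:growth} give
\[
q(v\one_U)\le t^{1-\theta}q(u)^\theta\le\kappa t^{1-\theta}v(s).
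\]
By (P2), $q(v)\le v(s)$. Jensen's inequality now gives $q(\psi\circ v)\le\psi(v(s))$.

\emph{Slipping level.} Let $z=2^{j-1}$, and let $w$ be the slope of $\psi$ just left of $z$. The slope is at least $w$ on $[0,z]$ and at most $w/\Theta_2$ beyond $z$. Outside $U$ we have $v<z/2$. Hence, pointwise,
\[
\psi(v)\le\psi(z)-\frac{wz}{2}\one_{U^c}+\frac{w}{\Theta_2}v .
\]
Here $q(U^c)\ge\zeta$, and $q(v)\le4\kappa z$ by \eqref{eq:growth}. Therefore
\[
q(\psi\circ v)\le\psi(z)+wz\Big(\frac{4\kappa}{\Theta_2}-\frac\zeta2\Big)=\psi(z)\le\psi(v(s)).
\]

\emph{Holding level.} Let $z=2^{j_0}$, where $j_0$ is the first index of the block containing $j$. Then $z\le v(s)<2^gz$. By concavity the slope just left of $z$ is at most $\psi(z)/z$, so the slope beyond $z$ is at most $\psi(z)/(z\Theta_1)$. By Jensen's inequality and \eqref{eq:growth},
\[
q(\psi\circ v)\le\psi(\kappa2^gz)\le\psi(z)\Big(1+\frac{\kappa2^g}{\Theta_1}\Big)\le\Big(1+\frac1H\Big)\psi(v(s)).\qedhere
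\]
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:com}]
We may assume $p\le1$. Along a distorted trajectory, Lemma~\ref{lm:drift} gives $\E[\psi(v(s_h))]\le e\,\psi(v(s_1))$. If $(s,a)\in E$, then $u(s)\ge1/A$ and so $v(s)\ge1/A$. With \eqref{eq:psi}, this yields
\begin{equation}\label{eq:potential}
\Pr\big((s_h,a_h)\in E\big)\le eA\Gamma\big(p+L^{-k(H-1)}\big)^\theta .
\end{equation}
The law of $s_h$ is also at most $L^{h-1}P_0^{h-1}(\cdot\mid s_1)$, and $\one_E(s,a)\le Af(s)$. So, with no assumption on $\cM$,
\begin{equation}\label{eq:trivial}
\Pr\big((s_h,a_h)\in E\big)\le AL^{H-1}p .
\end{equation}
If $p\ge L^{-(k+1)(H-1)}$, then $L^{-k(H-1)}\le p^{k/(k+1)}$, and \eqref{eq:potential} is at most $2eA\Gamma p^\eta$. Otherwise \eqref{eq:trivial} is at most $Ap^{k/(k+1)}\le Ap^\eta$. This proves \eqref{eq:com} with $C=2eA\Gamma/H^D$.
\end{proof}

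\section{Proof of Theorem~\ref{thm:upper}: Upper Bound for Algorithm~\ref{alg:main}}\label{app:upper}

Lemma~\ref{lm:fit} bounds the model error under $\nu$. Lemma~\ref{lm:transfer} transfers it to distorted trajectories, and Lemma~\ref{lm:decomp} converts it into a bound on the gap. We write $\|\varphi\|_\nu^2=\nu(\varphi^2)$.

\subsection{Concentration Argument}

\begin{lemma}\label{lm:fit}
Let $(x_i,y_i)_{i\le N}$ be independent, with $x_i\sim\nu$ and $y_i\sim\Prob(\cdot\mid x_i)$. Suppose the finite class $\cF$ contains a kernel $\bar P$ within distance $\xi$ of $\Prob$. Let $\widehat\Prob$ be as in Line~\ref{line:fit}, and put $e_P(x)=\TV(\widehat\Prob(\cdot\mid x),\Prob(\cdot\mid x))$. Then
\[
\E\|e_P\|_\nu^2\le34\xi^2+20\log|\cF|/N .
\]
\end{lemma}

\begin{proof}
We use twice that $\E\max_{P\in\cF}Z_P\le\log|\cF|$ whenever $\E e^{Z_P}\le1$ for all $P$. Let $T_P$ and $Y_P$ be the function and the sets in \eqref{eq:G} for the pair $(\bar P,P)$. The reversed pair uses complementary sets, so
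\[
\tfrac12\sum_iT_{\widehat\Prob}(x_i)^2=G(\widehat\Prob,\bar P)+G(\bar P,\widehat\Prob)\le2\max_{P\in\cF}G(\bar P,P),
\]
where the inequality holds by the choice of $\widehat\Prob$.

Fix $P$ and let $\chi_i=\Prob(Y_P(x_i)\mid x_i)-\one\{y_i\in Y_P(x_i)\}$. Since $T\xi\le T^2/8+2\xi^2$,
\[
G(\bar P,P)\le2N\xi^2+\sum_i\big(T_P(x_i)\chi_i-\tfrac18T_P(x_i)^2\big).
\]
Given $x_i$, the variable $\chi_i$ is centered and lies in an interval of length one. By Hoeffding's lemma, the exponential of the last sum has mean at most one. Hence
\[
\E\sum_iT_{\widehat\Prob}(x_i)^2\le8N\xi^2+4\log|\cF|.
\]

Next, $e^{-t}\le1-t/2$ on $[0,1]$. So the exponential of $\frac N2\|T_P\|_\nu^2-\sum_iT_P(x_i)^2$ also has mean at most one. It follows that $\E\|T_{\widehat\Prob}\|_\nu^2\le16\xi^2+10\log|\cF|/N$. Finally, $e_P^2\le2T_{\widehat\Prob}^2+2\xi^2$.
\end{proof}

\subsection{Error Propagation}

\begin{lemma}\label{lm:transfer}
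Suppose $D=D_\alpha(\cM)<\infty$, and let $\eta$ be as in the first claim of Theorem~\ref{thm:com}. For every $[0,1]$-valued $\varphi$, every distorted trajectory and every $h\in[H]$,
\[
\E[\varphi(s_h,a_h)]\le CH^{D}\|\varphi\|_\nu^{\eta/2}.
\]
If $\alpha^*(\cM)=0$, then also $\E[\varphi(s_h,a_h)]\le CH^{(D+2)/2}\|\varphi\|_\nu$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:com} to $E=\{\varphi>t\}$, for which $\nu(E)\le\|\varphi\|_\nu^2/t^2$. This gives
\[
\Pr\big(\varphi(s_h,a_h)>t\big)\le(t_0/t)^{2\eta},\qquad t_0=(CH^D)^{1/(2\eta)}\sqrt H\,\|\varphi\|_\nu .
\]
Both claims are clear if $t_0=0$. If $0<t_0\le1$, the choice $t=\sqrt{t_0}$ gives $\E\varphi\le\sqrt{t_0}+t_0^\eta\le2t_0^{\eta/2}$. The last bound is trivial if $t_0>1$. Since $(D+1)/4\le D$, the first claim follows.

If $\alpha^*=0$, we may instead take $\eta=(D+2)/(D+3)\ge3/4$. Integrating the tail gives $\E\varphi\le t_0+t_0/(2\eta-1)\le3t_0$. The second claim follows because $D/\eta\le D+1$.
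\end{proof}

\begin{lemma}[Value decomposition, after \cite{du}]\label{lm:decomp}
Let $\widehat Q_h$ be bounded functions, $\widehat V_h=\max_a\widehat Q_h$ and $\widehat V_{H+1}=0$, and let $\widehat\pi$ be greedy. Put
\[
b_h(s,a)=\big|\widehat Q_h(s,a)-r_h(s,a)-\CVaR_{\Prob(\cdot\mid s,a)}(\widehat V_{h+1})\big|.
\]
Then $\Gap(\widehat\pi)\le2\sup\E\sum_{h=1}^Hb_h(s_h,a_h)$, where the supremum is over distorted trajectories.
\end{lemma}

\begin{proof}
If $q$ attains the minimum in \eqref{eq:cvar} for $V'$, then $\CVaR_\mu(V)-\CVaR_\mu(V')\le q(V-V')$. Let $a=\pi_h^*(s)$ and $a'=\widehat\pi_h(s)$. Since $\widehat V_h(s)\ge\widehat Q_h(s,a)$, there are $q\le\Prob(\cdot\mid s,a)/\alpha$ and $q'\le\Prob(\cdot\mid s,a')/\alpha$ with
\begin{align*}
V_h^*(s)-\widehat V_h(s)&\le b_h(s,a)+q\big(V^*_{h+1}-\widehat V_{h+1}\big),\\
\widehat V_h(s)-V_h^{\widehat\pi}(s)&\le b_h(s,a')+q'\big(\widehat V_{h+1}-V^{\widehat\pi}_{h+1}\big).
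\end{align*}
Unroll each inequality from $s_1$ and add the results.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:lip}, ICVaR-U has $b_h\le He_P/\alpha$. Condition on the data. Lemmas~\ref{lm:decomp} and~\ref{lm:transfer} give
\[
\Gap(\widehat\pi)\le CH^{D+2}\|e_P\|_\nu^{\eta/2},
\qquad\text{and}\qquad
\Gap(\widehat\pi)\le CH^{(D+6)/2}\|e_P\|_\nu\ \text{ if }\alpha^*=0.
\]
Take expectations and apply Jensen's inequality and Lemma~\ref{lm:fit}. This proves (i) with $\gamma=\eta/4$, and (ii).
\end{proof}

For an arbitrary $\cM$, we can replace Lemma~\ref{lm:transfer} by \eqref{eq:trivial} and the Cauchy--Schwarz inequality. The same argument then gives
\begin{equation}\label{eq:crude}
\E[\Gap(\widehat\pi)]\le C\sqrt{H^5(A/\alpha)^H\cE_N}.
\end{equation}

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound for Every Convex Class}\label{app:lower}

We turn a cascade into a slow chain. A distorted trajectory can wait in each set of the cascade until it advances, while the true process almost always falls back first. Two kernels that differ only near the end of the chain then call for different first actions, but are hard to tell apart.

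\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
p=\frac{8n}{H}\le\frac12,\qquad z=\frac{1-\alpha}{2p}=\frac{(1-\alpha)H}{16n}\ge1,\qquad k=\Big\lfloor\frac1{64\varepsilon}\Big\rfloor\ge2,
\]
and let $t_j=\sin^2(\pi j/(2k))$ for $j=0,\dots,k$.

\emph{Step 1: the kernels.} Take an $(\alpha,\delta)$-cascade of length $n$ with $\delta\le\alpha/2$. Enlarge $B_1$ so that $B_1,\dots,B_n$ partition $\cS$. Put $\tilde\mu_1=\mu_1$. For $i\ge2$ we have $\mu_1(B_i)\le\alpha-\delta\le\mu_i(B_i)$. So some convex combination $\tilde\mu_i$ of $\mu_1$ and $\mu_i$ has $\tilde\mu_i(B_i)=\alpha-\delta$. We still have $\tilde\mu_i(B_j)\le\delta$ for $j>i$.

For $t\in[0,1]$ define a kernel $\Prob_t$ as follows. At $s_1$, action $0$ leads to $\tilde\mu_1$ and action $1$ leads to $\tilde\mu_2$. Any further actions are copies of action $0$. At all other states the action has no effect, and
\[
\Prob_t(\cdot\mid s)=
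\begin{cases}
\tilde\mu_i & s\in B_i,\ i\in\{1,n\},\\
(1-p)\tilde\mu_i+p\tilde\mu_{i+1} & s\in B_i,\ 2\le i\le n-2,\\
(1-t/2)\tilde\mu_1+(t/2)\tilde\mu_n & s\in B_{n-1}.
\end{cases}
\]
These distributions lie in $\cM$ by convexity. For a number $b\in[-1,1]$ chosen later, let
\[
r_1(s_1,0)=\frac{1-b}{2},\qquad r_1(s_1,1)=\frac{1+b}{2},\qquad r_H=1-\one_{B_n},
\]
and let all other rewards be zero. Under $\Prob_t$ we then have $Q_1^*(s_1,0)-Q_1^*(s_1,1)=W(t)-b$. Here $W(t)\in[-1,1]$ is the difference of the two continuation values, and it does not depend on $b$.

\emph{Step 2: values and visits.} We claim that $\delta$ and the cascade can be chosen so that
\begin{itemize}
\item[(L1)] $W(1)-W(0)\ge1/4$;
\item[(L2)] under each $\Prob_{t_j}$ and every policy, an episode visits $B_{n-1}$ at most $3z^{-(n-3)}$ times in expectation.
\end{itemize}
Transitions and rewards depend on a state of $\cS$ only through the index of its set. So the finitely many quantities in (L1) and (L2) are functions of the matrix $(\tilde\mu_i(B_j))$, and they are continuous (for values, by \eqref{eq:lip}). Along some sequence $\delta\to0$, this matrix converges to a lower triangular stochastic matrix with diagonal $(1,\alpha,\dots,\alpha)$. It therefore suffices to prove, for the limiting chain on indices, that $W(0)=0$, that $W(1)\ge3/8$, and that the expected number of visits is at most $2z^{-(n-3)}$.

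In the limit, index $1$ is absorbing, so action $0$ has continuation value $1$. If $t=0$, index $n$ is unreachable, so $W(0)=0$.

If $t=1$, consider the following trajectory after action $1$. It moves to index $2$. From an index $i$ with $2\le i\le n-2$, it advances by one with probability $p$ and otherwise stays. From $n-1$ it moves to $n$ or to $1$ with equal probability, and it then stays there. Each of these probabilities is at most $1/\alpha$ times the true one, so this is a distorted trajectory. Its passage from $2$ to $n-1$ takes $(n-3)/p\le H/8$ steps in expectation. By Markov's inequality, the passage takes at most $H/2\le H-3$ steps with probability at least $3/4$. So the trajectory is at index $n$ at step $H$ with probability at least $3/8$. Hence $W(1)\ge3/8$.

Now consider the true limiting chain. From an index $i$ with $2\le i\le n-2$, it rises by one with probability at most $p$ and never rises by more. It falls with probability at least $(1-p)(1-\alpha)\ge pz$. The expected relative change of $z^i$ is therefore at most
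\[
p(z-1)-pz(1-1/z)=0 .
\]
Thus $z^i$, stopped at index $n-1$, is a supermartingale. It starts at most at $z^2$, so the chain reaches $n-1$ with probability at most $z^{-(n-3)}$. Each visit to $n-1$ is followed by absorption with probability at least $1/2$. The expected number of visits is at most $2z^{-(n-3)}$, which proves the claim.

\emph{Step 3: two close kernels.} By (L1), there is $j$ with $W(t_{j+1})-W(t_j)\ge1/(4k)$. Let $b$ be the midpoint of these two values, and let $\cP=\{\Prob_{t_j},\Prob_{t_{j+1}}\}$. The two kernels have opposite optimal first actions, and the wrong action costs at least $1/(8k)$.

Let $\phi=\pi/(2k)$. Since $k\ge2$, we can name the two parameters $t=\sin^2x$ and $t'=\sin^2x'$ so that $|x-x'|=\phi$ and $\phi\le x'\le\pi/2-\phi$. Then $\sin2x'\ge\phi$, and so $|\sin(x+x')|\le2\sin2x'$. Therefore
\[
\KL\big(\Ber(t)\,\|\,\Ber(t')\big)\le\frac{(t-t')^2}{t'(1-t')}=\frac{4\sin^2(x-x')\sin^2(x+x')}{\sin^22x'}\le16\phi^2\le\frac{40}{k^2}.
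\]
The kernels differ only on $B_{n-1}$. There the next state can be generated from a $\Ber(t)$ bit by a fixed channel, so the same bound holds for one transition. By the chain rule and (L2), the laws of an $N$-episode interaction under the two kernels have divergence at most $120Nz^{-(n-3)}/k^2$.

\emph{Step 4: conclusion.} Let $\Delta$ be the total variation distance between these two laws. The two expected gaps sum to at least $(1-\Delta)/(8k)$. If both are at most $\varepsilon\le1/(64k)$, then $\Delta\ge3/4$, and Pinsker's inequality shows that the divergence exceeds $1$. Hence $N\ge z^{n-3}k^2/120$. The theorem follows from $k\ge1/(128\varepsilon)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:hf} and~\ref{thm:hflower}: Human Feedback}\label{app:hf}

\begin{proof}[Proof of Theorem~\ref{thm:hf}]
Condition on $x_0$, and put
\[
e_R(x)=\big|\sigma\big(\widehat r(x)-\widehat r(x_0)\big)-\sigma\big(r^*(x)-r^*(x_0)\big)\big|.
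\]
Lemma~\ref{lm:fit}, applied to the Bernoulli kernels, gives $\E\|e_R\|_\nu^2\le20\log|\cR|/N$.

Let $\tilde r=r^*+\widehat r(x_0)-r^*(x_0)$. Adding a constant to the reward shifts the values of all policies equally, so $\Gap$ is the same for $\tilde r$ and $r^*$. Both arguments of $\sigma$ above lie in $[-1,1]$, and hence $|\widehat r-\tilde r|\le e_R/m$. Apply Lemma~\ref{lm:decomp} with the reward $\tilde r$. Then $b_h\le e_R/m+He_P/\alpha$, and Lemma~\ref{lm:transfer} gives
\[
\Gap(\widehat\pi)\le CH^{(D+4)/2}\big(m^{-1}\|e_R\|_\nu+H\|e_P\|_\nu\big).
\]
Take expectations and use Lemma~\ref{lm:fit} for both terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hflower}]
The states are $\mathsf s,\mathsf g,\mathsf x,\mathsf y_1,\mathsf y_2,\mathsf b$, the actions are $1$ and $2$, and episodes start at $\mathsf s$. The transitions are as follows.
\begin{itemize}
\item At $\mathsf s$, action $1$ stays with probability $\alpha$ and otherwise moves to $\mathsf g$. Action $2$ moves to $\mathsf x$.
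\item At $\mathsf x$, action $i$ moves to $\mathsf y_i$. Each $\mathsf y_i$ moves to $\mathsf b$.
\item The states $\mathsf g$ and $\mathsf b$ are absorbing.
\end{itemize}
For $\vartheta\in\{1,2\}$, the reward $r^\vartheta$ equals $1$ at $\mathsf g$, $1/2$ at $\mathsf s$ and $0$ at $\mathsf b$, and
\[
r^\vartheta(\mathsf x,i)=\one\{i=\vartheta\},\qquad r^\vartheta(\mathsf y_i,\cdot)=\one\{i\ne\vartheta\}.
\]

No state has larger value than $\mathsf g$. So after action $1$ at $\mathsf s$, the CVaR of the next value equals the next value of $\mathsf s$. Let $h$ be the first step with $\pi_h(\mathsf s)=2$, and let $h=H$ if there is none. Then
\[
V_1^\pi(\mathsf s)=
\begin{cases}
h/2+1\le H/2 & \text{if }h\le H-2,\\
(H-1)/2+\one\{\pi_H(\mathsf x)=\vartheta\} & \text{if }h=H-1,\\
H/2 & \text{if }h=H.
\end{cases}
\]
The optimal value is $(H+1)/2$, and every policy has gap at least $1/2$ for one of the two values of $\vartheta$.

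The return of a complete episode does not depend on $\vartheta$ unless $s_H=\mathsf x$. That event requires $H-2$ consecutive stays at $\mathsf s$, so it has probability at most $\alpha^{H-2}$ under any way of playing. Couple the two interactions, including the human's answers, so that they agree until the first such episode. Over $N$ episodes they produce the same output with probability at least $1-N\alpha^{H-2}$. The two expected gaps therefore sum to at least $(1-N\alpha^{H-2})/2$. If both are at most $1/8$, then $N\ge\alpha^{-(H-2)}/2$.
\end{proof}

\end{document}
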